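# THE LOVÁSZ–SCHRIJVER INDEX OF A TRIANGULATED SURFACE: A CONVERSE TO THE CONTRACTION BOUND FOR MAX-CUT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent [*SIAM J. Optim.*, 12 (2001), pp. 345–375] showed that the Lovász–Schrijver procedure, applied to the metric polytope of a graph $G$ in its edge variables, reaches the cut polytope within $\kappa(G)$ iterations. Here $\kappa(G)$ is the least number of edges whose contraction leaves no $K_5$-minor. We prove a converse for simplicial triangulations of closed surfaces. If the Euler genus is $g\ge1$, then at least $\kappa(G)/(3500g)$ iterations are needed, even with the strongest operator $N'_+$, and the linear dependence on $g$ is best possible. For triangulations of a fixed surface other than the sphere, the number of iterations is within constant factors of the least $\lambda$ such that the circuits of length at most $\lambda$ generate the mod 2 homology. On orientable surfaces the same bounds hold for the Lasserre hierarchy in the edge variables. One ingredient is a quantitative Barahona–Mahjoub theorem: in any graph, a $K$-fat $K_5$-minor forces $\Omega(K)$ Lovász–Schrijver iterations. We also answer two questions of Laurent: the procedure does not commute with projection onto the edge set, and deleting one edge of an $n$-node graph can raise the number of iterations from 1 to $\Omega(n)$.

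**Key words.** lift-and-project, cut polytope, metric polytope, triangulation, homology, fat minor

**AMS subject classifications.** 05C10, 05C83, 52B12, 90C22, 90C27

## 1. Introduction.

Barahona and Mahjoub [2] proved that the cut polytope $\mathrm{CUT}(G)$ equals its relaxation by the metric polytope $\mathrm{MET}(G)$ exactly when $G$ has no $K_5$-minor. Laurent [10] applied the Lovász–Schrijver (LS) operators $\nu=N,N_+,N',N'_+$ of [14] to $\mathrm{MET}(G)$ and called the number of iterations needed to reach $\mathrm{CUT}(G)$ the *index* $\eta_\nu(G)$. Her main upper bound is $\eta_\nu(G)\le\kappa(G)$, where $\kappa(G)$ is the least number of edges whose contraction leaves no $K_5$-minor. Its proof branches on these edges one at a time. It uses neither the symmetry nor the positive semidefiniteness of the lifted matrices, so one might expect the operators to do much better.

In general they do: a disjoint union of many copies of $K_5$ has index 1 and large $\kappa$. But this graph also has large genus. We ask whether lift-and-project can beat branching on a fixed surface. This setting includes the toroidal grids on which the metric polytope is used to compute ground states of spin glasses [1].

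Known lower bounds for max-cut concern complete graphs [12] or sparse random graphs; see [18] for the LS hierarchy and [3] for the Sherali–Adams hierarchy. Such graphs do not embed in a fixed surface. Closer to our setting, Gouveia, Laurent, Parrilo, and Thomas [7] showed that the theta body hierarchy in the edge variables needs $\lceil n/4\rceil$ steps for a circuit of length $n$. That example has index 0, since the circuit inequalities are available here from the start. We know of no earlier unbounded lower bound for the index on a fixed surface.

We answer the question for triangulations. Let $G$ be the graph of a simplicial triangulation of a closed connected surface $\Sigma$ of Euler genus $g\ge1$. Let $\lambda(G)$ be the least integer such that the circuits of length at most $\lambda(G)$ generate $H_1(\Sigma;\mathbf Z_2)$. We show that, for each of the four operators,

$$\frac{\max(\kappa(G),\lambda(G))}{3500\,g}\ \le\ \eta_\nu(G)\ \le\ \kappa(G)\ \le\ g\,\lambda(G).\tag{1.1}$$

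Thus the contraction bound has the right order for every triangulation of a fixed surface, and positive semidefiniteness saves at most a constant factor. For triangulations of the projective plane, the index has the order of the length of a shortest noncontractible circuit. If $\Sigma$ is orientable, (1.1) also holds for the Lasserre hierarchy in the edge variables.

The proof uses two obstructions that force a large index in any graph. One is a long ring of bipyramids. The other is a fat $K_5$-minor, in the sense of coarse graph theory [5]. We show that a triangulation with large $\kappa$ yields one of the two.

All our lower bounds concern the index. They do not apply to the *projected index* of [10], for which the procedure is run on $\mathrm{MET}(K_n)$ and the result is projected onto the edges of $G$. It was left open in [10, sections 3.2 and 4.1] whether the two constructions agree and whether the index is monotone under edge deletion. We show that both statements fail, with gaps linear in the number of nodes.

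Section 2 fixes notation, and section 3 treats two families of examples. The two obstructions appear in section 4, and (1.1) is proved in section 5. The more technical proof of the bound for fat minors is postponed to section 6.

## 2. The relaxations and their indices.

Let $G=(V,E)$ be a graph. A signing $z\in\{\pm1\}^V$ has the *cut vector* $(z_uz_v)_{uv\in E}$, and $\mathrm{CUT}(G)$ is the convex hull of the cut vectors. The polytope $\mathrm{MET}(G)$ is defined by the inequalities $\xi(x)\ge0$, where $\xi$ is a *bound* $\frac12(1\pm x_e)$ or a *circuit constraint*

$$\xi_{C,s}(x):=\sum_{e\in C}\tfrac12(1-s_ex_e)-1 .$$

Here $C$ is a circuit and $s\in\{\pm1\}^C$ has product $-1$. We call all these functions *constraints*. A vector $p\in\{\pm1\}^E$ violates $\xi_{C,s}$ exactly when $p=s$ on $C$.

Write $\hat x:=(1,x)$, and identify an affine function $\xi$ with the vector for which $\xi(x)=\xi^T\hat x$. Matrices are indexed by $\{0\}\cup E$, and $Y_e$ is the column of $Y$ indexed by $e$. Define the convex cones

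$$\mathcal R_0:=\{v\mid \xi^Tv\ge0\text{ for all constraints }\xi\},$$
$$\mathcal R_{j+1}:=\{Y_0\mid Y\succeq0\text{ has constant diagonal},\ Y\xi\in\mathcal R_j\text{ for all constraints }\xi\}.$$

Then $(N'_+)^j(\mathrm{MET}(G))=\{x\mid\hat x\in\mathcal R_j\}$, and this set contains every cut vector. Requiring only symmetry in place of $Y\succeq0$ gives $N'$. Using only the bounds as multipliers $\xi$ gives $N_+$, and making both changes gives $N$. Throughout, $\nu$ is any of these four operators. The index $\eta_\nu(G)$ is the least $j$ with $\nu^j(\mathrm{MET}(G))=\mathrm{CUT}(G)$, so $\eta_{N'_+}\le\eta_\nu\le\eta_N$. The projected index is denoted $\eta^\pi_\nu(G)$.

THEOREM 2.1 (see [10, Theorem 4.14 and Propositions 4.16, 4.17]).

(i) $\eta^\pi_\nu(G)\le\eta_\nu(G)\le\kappa(G)$.

(ii) *Contracting an edge increases neither index. Deleting an edge does not increase $\eta_\nu^\pi$.*

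(iii) *If $G$ is a clique sum of $G'$ and $G''$ along at most three nodes, then each index of $G$ is at most the larger of the corresponding indices of $G'$ and $G''$.*

The Lasserre relaxation [9] of order $t$ consists of the vectors $(\Lambda(x_e))_{e\in E}$, where $\Lambda$ is a linear functional on polynomials in the edge variables modulo $x_e^2=1$. It must satisfy $\Lambda(1)=1$, $\Lambda(q^2)\ge0$ for $\deg q\le t+1$, and $\Lambda(\xi q^2)\ge0$ for all constraints $\xi$ and $\deg q\le t$. This relaxation equals $\mathrm{MET}(G)$ for $t=0$ and is contained in $N^t(\mathrm{MET}(G))$ [11]. So the least order $\eta_{\rm Las}(G)$ at which it equals $\mathrm{CUT}(G)$ is at most $\kappa(G)$.

## 3. Two families of examples.

We begin with a simple lower bound for $N_+$. As in the examples of [4, 6], positive semidefiniteness turns out not to help. Here the reason is that our matrices come from a measure on the cube.

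LEMMA 3.1. *Let $f\ge0$ be valid for $\mathrm{CUT}(G)$ and let $p\in\{\pm1\}^E$ satisfy $f(p)<0$. Suppose that for every set $S$ of at most $k$ edges and every circuit $C$ on which $p$ has product $-1$, some cut vector $x$ with $f(x)=0$ agrees with $p$ on $S$ and differs from $p$ on at least two edges of $C$. Then $\eta_{N_+}(G)>k$.*

*Proof.* Give mass 1 to $p$ and mass $\theta$ to each cut vector on which $f$ vanishes. For an assignment $\sigma$ of signs to at most $k$ edges, let $Y^\sigma$ be the weighted sum of $\hat x\hat x^T$ over the points agreeing with $\sigma$. By the hypothesis, $Y^\sigma_0\in\mathcal R_0$ for all such $\sigma$ when $\theta$ is large. Moreover $Y^\sigma\succeq0$, and $Y^\sigma_0\pm Y^\sigma_e$ is either zero or $2Y_0^{\sigma'}$, where $\sigma'$ extends $\sigma$ by at most one edge. By induction on $j$, the vector $Y^\sigma_0$ lies in the cone over $N_+^j(\mathrm{MET}(G))$ whenever $|\sigma|+j\le k$. Finally, $f^TY_0^\emptyset=f(p)<0$. □

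A *balanced* vector $\beta\in\{\pm1\}^5$ has two entries of one sign and three of the other. We will use the following facts twice.

(3.1) Every $\beta\in\{\pm1\}^5$ has at least four pairs $ij$ with $\beta_i=\beta_j$, and a balanced $\beta$ has exactly four. For every odd circuit of $K_5$, some balanced $\beta$ has three of these pairs on the circuit.

Indeed, the partition $\{1,2,3\},\{4,5\}$ serves for both circuits $123$ and $12345$.

PROPOSITION 3.2. *If $G$ arises from $K_5$ by replacing its edges with paths, the shortest of which has $L$ edges, then $\eta_N(G)=\eta_{N_+}(G)=L$.*

*Proof.* Contracting a shortest path destroys all $K_5$-minors, so $\eta_N(G)\le L$. Let $p$ have product $-1$ on each of the ten paths and set $f(x):=\sum_e\frac12(1-p_ex_e)-4$. By (3.1), $f\ge0$ is valid, while $f(p)=-4$.

Let $|S|\le L-1$ and let $C$ be a circuit on which $p$ has product $-1$. It comes from an odd circuit of $K_5$, for which we choose $\beta$ as in (3.1). On each of the four paths with $\beta_i=\beta_j$, change the sign of $p$ on one edge outside $S$. This gives the cut vector required by Lemma 3.1. □

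For $m\ge2$, the graph $G_m$ consists of *poles* $u_0,\dots,u_{m-1}$ and disjoint triangles $\Delta_0,\dots,\Delta_{m-1}$. Every node of $\Delta_i$ is joined to $u_i$ and $u_{i+1}$, where $u_m=u_0$. The nine edges meeting $\Delta_i$ form *bead* $i$. Let $p$ be $-1$ on the three edges between $\Delta_{m-1}$ and $u_0$, and $+1$ elsewhere. Let $f_i(x)$ be the sum of $\frac12(1-p_ex_e)$ over the six edges joining $\Delta_i$ to the poles, minus the same sum over the edges of $\Delta_i$. Then

$$f_0+\dots+f_{m-1}\ge1\quad\text{on }\mathrm{CUT}(G_m).\tag{3.2}$$

To see this, take a signing $z$ and put $z_i:=z_{u_i}$ for $i<m$ and $z_m:=-z_0$. Suppose that $j$ nodes of $\Delta_i$ have sign $-z_i$. Then $f_i=j(j-1)\ge0$ if $z_i=z_{i+1}$, and $f_i=3-j(3-j)\ge1$ otherwise. The second case occurs at least once. (These are pentagonal inequalities.)

PROPOSITION 3.3. *We have $m-1\le\eta_{N_+}(G_m)\le\eta_N(G_m)\le m$. For $m\ge3$, $\eta_\nu^\pi(G_m)\le1$.*

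*Proof.* Contracting one edge of each triangle makes $G_m$ planar, so $\eta_N(G_m)\le m$. For the lower bound, apply Lemma 3.1 to (3.2), which $p$ violates. A set $S$ of at most $m-2$ edges misses two beads $i,i'$. A circuit $C$ with $p$-product $-1$ goes around the ring, so it contains a node $a\in\Delta_{i'}$. Choose $b\in\Delta_i$. Change the sign of $p$ on the four edges at $a$, and on the five edges of bead $i$ leaving $\{u_i,b\}$. The result is a cut vector with $f_i=1$ and all other $f_j=0$, and it differs from $p$ on two edges of $C$.

Finally, adding the edges $u_iu_{i+1}$ turns $G_m$ into a clique sum of a circuit and copies of $K_5$. Theorem 2.1 then bounds the projected index. □

COROLLARY 3.4. *Let $\nu=N$ or $N_+$.*

(i) *The projection of $\nu(\mathrm{MET}(K_{12}))$ onto the edges of $G_3$ is strictly contained in $\nu(\mathrm{MET}(G_3))$.*

(ii) *For $L\ge2$, some graph on $10L-5$ nodes has index 1 and has an edge whose deletion raises the index to $L$.*

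(iii) *For $3\le a\le b$ and $b\ge4$, the index of the $a\times b$ toroidal grid lies between $\lfloor b/2\rfloor-1$ and $a+b-2$.*

*Proof.* Part (i) follows from Proposition 3.3. For (ii), replace every edge of $K_5$ by a path of length $L$ and add an edge between two of the five original nodes. Contracting this edge destroys all $K_5$-minors; deleting it leaves a graph of index $L$. For (iii), contract the $b$ circuits of length $a$ alternately to nodes and to triangles, merging two consecutive ones if $b$ is odd. This gives $G_{\lfloor b/2\rfloor}$. On the other hand, contracting a row and a column takes $a+b-2$ edges and makes the grid planar. □

## 4. Lower bounds for the index of a graph.

We now allow arbitrary further nodes and edges around the examples, provided that they create no shortcuts. The bounds of this section also show that the linear gaps of section 3 persist for $N'$ and $N'_+$.

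**4.1. Rings.** Let $m\ge2$. An *$m$-ring* in $G$ consists of:

- a cyclically ordered partition $V_0,\dots,V_{2m-1}$ of $V$ such that every edge lies within a class or joins two consecutive classes;
- connected sets $P_i\subseteq V_{2i}$ and disjoint connected sets $A_i^1,A_i^2,A_i^3\subseteq V_{2i+1}$, for $0\le i<m$.

The three sets $A_i^j$ must be pairwise adjacent, and each must be adjacent to $P_i$ and $P_{i+1}$, where $P_m=P_0$.

THEOREM 4.1. *If $G$ has an $m$-ring, then $\eta_\nu(G)\ge\lfloor m/20\rfloor$ and $\eta_{\rm Las}(G)\ge\frac12\lfloor m/20\rfloor$.*

*Proof.* We may assume $d:=\lfloor m/20\rfloor\ge1$. Split $V_{2i+1}$ into three parts, the $j$th containing $A_i^j$. Choose independent uniform $\omega_i\in\{0,1,2,3\}$, each encoded by two bits. Let $z$ be $-1$ on part $\omega_i$ of $V_{2i+1}$ (on no part if $\omega_i=0$), and $+1$ everywhere else. Let $p$ be $-1$ on the edges between $V_{2m-1}$ and $V_0$, and $+1$ elsewhere. Define the random vector $x$ by $x_{uv}:=p_{uv}z_uz_v$.

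First, $\mathbf Ex\notin\mathrm{CUT}(G)$. Define $f_i$ as in (3.2), using one edge for each required adjacency. We always have $f_i(x)=0$, and $x=1$ on the edges inside the sets $P_i$ and $A_i^j$. If $\mathbf Ex$ were a convex combination of cut vectors, none of these cuts could split any of these sets. They would then satisfy (3.2), contradicting $\sum_if_i(\mathbf Ex)=0$.

Next, each constraint is negative at $x$ with probability at most $(3/4)^m$. Indeed, $\xi_{C,s}(x)<0$ requires $x=s$ on $C$, so $p$ has product $-1$ on $C$. Then $C$ has an odd number of edges between any two consecutive classes. An edge between $V_{2i}$ and $V_{2i+1}$ depends only on $\omega_i$ and takes each value with probability at most $3/4$.

We claim that, for all constraints $\xi_1,\dots,\xi_j$ and polynomials $q$,

$$\mathbf E[\xi_1\cdots\xi_j\,q^2]\ge0\qquad\text{if } j+2\deg q\le d.\tag{4.1}$$

Each $x_e$ depends on at most two bits, so $h:=\xi_1\cdots\xi_jq^2$ has degree at most $2d$ in the bits. Hypercontractivity gives $\|h\|_2\le e^{2d}\|h\|_1$ [16, Theorem 9.22]. If $\mathbf Eh<0$, then

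$$\|h\|_1<2\,\mathbf E\big[|h|\,1_{h<0}\big]\le2e^{2d}\|h\|_1\Pr(h<0)^{1/2}.$$

Since $\Pr(h<0)\le d(3/4)^{20d}$ and $e^4(3/4)^{20}<1/5$, this yields $1<4d\,5^{-d}$, which is false. This proves (4.1).

By (4.1), $\mathbf Ex$ lies in the Lasserre relaxation of order $t$ whenever $2t+1\le d$. Further, if $\pi$ is a product of $j\le d-1$ constraints, then $\mathbf E[\pi\hat x]\in\mathcal R_{d-1-j}$. For $j=d-1$ this is an instance of (4.1). For smaller $j$ it follows by downward induction, using the positive semidefinite matrix $\mathbf E[\pi\hat x\hat x^T]$. Taking $j=0$ gives $\eta_{N'_+}(G)\ge d$. □

**4.2. Fat minors.** Following [5], a *$K$-fat $K_5$-minor* consists of connected *branch sets* $B_1,\dots,B_5$ and paths $P_{ij}$ from $B_i$ to $B_j$, for $i<j$. Any two of these fifteen pieces must be at distance at least $K$ in $G$, except for a path and a branch set that it joins.

THEOREM 4.2. *If $G$ has a $K$-fat $K_5$-minor, then $\eta_\nu(G)\ge(K-47)/90$.*

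The proof is in section 6.

## 5. The index of a triangulation.

In this section $G$ is the graph of a simplicial triangulation of a closed connected surface $\Sigma$, and $g=\dim H_1(\Sigma;\mathbf Z_2)\ge1$. All homology is taken mod 2. We keep loops and parallel edges when contracting, and count loops and parallel pairs as circuits; they are discarded when an index is taken. See [15] for embeddings and for cutting a surface along a circuit.

**5.1. Necks.** A *neck* in a graph is a connected node set $A$, together with a partition of its neighbors into sets $X,X'$ that are joined by a path avoiding $A$. If a shortest such path has $M-2$ edges, the neck has *length* $M$. A neck in a contraction of $G$ pulls back to a neck in $G$ of at least the same length.

LEMMA 5.1. *If the triangulation $G$ has a neck of length $M\ge8$, then it has a $\lfloor M/4\rfloor$-ring.*

*Proof.* For $1\le i<M$, let $W_i$ be the set of nodes at distance $i-1$ from $X$ in $G-A$. Let $W_0$ contain all other nodes. Every edge lies within one of these layers or joins cyclically consecutive layers. Close a shortest $X$–$X'$ path $c_1\dots c_{M-1}$ of $G-A$ through $A$ to a circuit $C$. The only node of $C$ in $W_i$, for $i\ge1$, is $c_i$.

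Fix $i$ with $2\le i\le M-2$. The neighbors of $c_i$ form a circuit around it. Removing the nonadjacent nodes $c_{i-1},c_{i+1}$ from this circuit leaves two nonempty paths $A',A''$. Both avoid $C$, and both are adjacent to $c_{i-1}$, $c_i$, and $c_{i+1}$. We claim that they are joined in $(W_i\cup W_{i+1})\setminus C$.

Every face has zero or two edges between $W_i$ and $W_{i+1}$. Following these edges from face to face gives a cyclic sequence $e_0,e_1,\dots,e_s=e_0$ with $e_0=c_ic_{i+1}$. For $0<j<s$, let $w_j$ be the end of $e_j$ in $W_i$, unless that end is $c_i$; in that case take the other end. Then $w_j\notin C$, and consecutive $w_j$ are equal or adjacent. The nodes $w_1,w_{s-1}$ are the third nodes of the two faces at $e_0$, so one lies in $A'$ and the other in $A''$. This proves the claim. Adding to $A'$ the interior of a minimal connecting path, we may assume that $A'$ and $A''$ are adjacent.

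Put $m:=\lfloor M/4\rfloor$. For $0\le j<m$, apply this with $i=4j+2$ and take $\{c_i\},A',A''$ as $A_j^1,A_j^2,A_j^3$. Deleting the nodes $c_{4j+2}$ from $C$ leaves $m$ paths; let $P_j$ be the one containing $c_{4j+1}$. Set

$$V_{2j+1}:=(W_{4j+1}\cup W_{4j+2}\cup W_{4j+3})\setminus\{c_{4j+1},c_{4j+3}\}.$$

Set $V_{2j}:=W_{4j}\cup P_j$ for $j\ge1$, and let $V_0$ contain the remaining nodes. This is an $m$-ring. □

**5.2. One-sided circuits.** A projective plane contains no long neck, and here fat minors are needed.

LEMMA 5.2. *Let $H$ be a multigraph cellularly embedded in a closed connected surface, with faces of length at most 3. Suppose that a shortest homologically nontrivial circuit $D$ is one-sided and has length $l\ge25K+10$, where $K\ge1$ is an integer. Then $H$ has a $K$-fat $K_5$-minor.*

*Proof.* Distances along $D$ equal distances in $H$. Otherwise a shortcut would split $D$ into two shorter closed walks, one of them nontrivial.

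Cut the surface along $D$. We obtain a graph $H'$ with one boundary circuit $D'=(w_t)_{t\in\mathbf Z_{2l}}$, where $w_t$ and $w_{t+l}$ are copies of the same node. Distances along $D'$ equal distances in $H'$. Indeed, suppose a path from $w_a$ to $w_{a+t}$, with $t\le l$, had fewer than $t$ edges. Continuing along $D'$ to $w_{a+l}$ would give a closed walk of $H$ of length less than $l$. It has odd intersection number with $D$ and so is nontrivial, a contradiction.

Put $q:=\lfloor l/5\rfloor\ge5K+2$, $\rho:=q-K$, and $t_j:=\lfloor jl/5\rfloor$. The nodes $w_{t_j}$ project to five *marks* on $D$, with consecutive distances $q$ or $q+1$. As branch sets take the arcs of $D$ of radius $2K+1$ around the marks. The five arcs between them have length at least $K$ and serve as five of the paths.

For $0\le i\le4$, let $o_i:=w_{t_{2i}}$. Consider the edges of $H'$ whose ends are at distances $\rho$ and $\rho+1$ from $o_i$. Each face has zero or two such sides, and exactly two such edges lie on $D'$. Following them from face to face leads from one of these boundary edges to the other. Their ends at distance $\rho$ form a walk. Hence some path $Q_i$ joins $w_{t_{2i}-\rho}$ to $w_{t_{2i}+\rho}$ with all its nodes at distance exactly $\rho$ from $o_i$.

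In $H$, the ends of $Q_i$ are at distance $K$ or $K+1$ from marks $2i-1$ and $2i+1$ (mod 5). So the $Q_i$ supply the five missing paths. Each mark has two such ends near it, on opposite sides.

It remains to check the distances involving the $Q_i$. In $H'$, a node $w\in D'$ is at distance at least $|\mathrm{dist}(o_i,w)-\rho|$ from $Q_i$. This number is the distance along $D'$ from $w$ to the nearer end of $Q_i$. Splitting a path of $H$ at its first node on $D$, we conclude that every node of $D$ is at least as far from $Q_i$ as from the ends of $Q_i$.

It follows that $Q_i$ is at distance at least $K$ from the five connecting arcs and from the three nonincident branch sets. It also follows that a path between two different $Q_i$ that meets $D$ has length at least $K$. A path that avoids $D$ lifts to $H'$, where its length is at least $2q-2\rho=2K$. □

**5.3. The main theorem.** For $F\subseteq E$, call a cycle (an Eulerian edge set) of $G/F$ *trivial* if it is a sum of face boundaries of $G$ with the edges of $F$ omitted. Let $h(F)$ be the dimension of the cycle space of $G/F$ modulo trivial cycles. Then $h(\emptyset)=g$, and $h(F)=0$ exactly when the circuits contained in $F$ generate $H_1(\Sigma)$. Adding a nontrivial circuit of $G/F$ to $F$ decreases $h$: the induced map of quotient spaces is onto and kills that circuit.

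LEMMA 5.3. *Let $\ell\ge16$, and suppose that every nontrivial circuit of $G/F$ has more than $\ell$ edges. Then one of the following holds.*

(i) *$G/F$ is planar and $h(F)=0$.*

(ii) *$G$ has a neck of length at least $\ell/2$.*

(iii) *$\Sigma$ is nonorientable, and some contraction $H$ of $G$ has a cellular embedding with faces of length at most 3 in which a shortest homologically nontrivial circuit is one-sided and has more than $\ell$ edges.*

*Proof.* Delete from $\Sigma$ an open regular neighborhood of the subgraph $(V,F)$, and collapse each boundary circle to a point, called a *sheet*. This yields closed surfaces $\Sigma_i$ with cellularly embedded multigraphs $H_i$. Their nodes are the sheets, and their faces are those of $G$ with the edges of $F$ omitted. The graph $G/F$ arises from the $H_i$ by identifying sheets that come from the same component of $(V,F)$.

Every face boundary has an even number of edge ends at each sheet. So a circuit of $G/F$ with exactly one edge end at some sheet $o'$ is nontrivial. Suppose such a circuit exists, and let $o$ be the node of $G/F$ containing $o'$. Let $X$ be the set of neighbors of $o$ reached through $o'$, and $X'$ the set of its other neighbors. No neighbor is reached through both $o'$ and another sheet, since this would give a nontrivial circuit of length 2. Thus the given circuit contains an $X$–$X'$ path avoiding $o$. Every such path closes up to a nontrivial circuit, so $\{o\}$ is a neck of length more than $\ell$, and (ii) holds.

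Otherwise every circuit of $G/F$ lies in one $H_i$. No two sheets in the same $H_i$ are identified, because a shortest path between identified sheets would give a circuit of the kind just excluded. Hence each $H_i$ is a connected union of blocks of $G/F$, or a single node, and is therefore a contraction of $G$. If all the $\Sigma_i$ are spheres, (i) holds.

Suppose $\Sigma_i$ is not a sphere, and let $D$ be a shortest circuit of $H_i$ that is nontrivial in $\Sigma_i$. It is nontrivial in $G/F$ too, because different surfaces share no edges. So $|D|>\ell$. If $D$ is one-sided, (iii) holds. If it is two-sided, then, being nonseparating, it has a path that leaves it on one side and returns on the other. Any such path, closed up by the shorter arc of $D$, crosses $D$ once and is nontrivial. It therefore has length at least $|D|/2$. So the node set of $D$, with its neighbors partitioned by side, is a neck as in (ii). □

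THEOREM 5.4. *Let $G$ be the graph of a simplicial triangulation of a closed connected surface of Euler genus $g\ge1$. Then (1.1) holds for $\nu=N,N_+,N',N'_+$. If the surface is orientable, it also holds with $\eta_{\rm Las}$ in place of $\eta_\nu$.*

*Proof.* Let $F$ be the union of $g$ circuits of length at most $\lambda(G)$ that generate the homology. Then $h(F)=0$, so Lemma 5.3 applies for arbitrarily large $\ell$, and (i) must hold. Thus $\kappa(G)\le g\lambda(G)$. The middle inequality of (1.1) was recalled in section 2.

Let $k$ be the index under consideration. Since $|E|=3|V|-6+3g>3|V|-6$, the graph has a $K_5$-minor [19], so $k\ge1$. Put $\ell:=3500k$. Start with $F=\emptyset$ and, as long as $G/F$ has a nontrivial circuit with at most $\ell$ edges, add that circuit to $F$. This stops after at most $g$ steps, with $|F|\le g\ell$. Now apply Lemma 5.3.

In case (ii), Lemma 5.1 gives an $m$-ring with $m\ge437k$, contradicting Theorem 4.1. In case (iii) the surface is nonorientable, so $k=\eta_\nu(G)$. Lemma 5.2 gives a $138k$-fat $K_5$-minor in $H$. Theorems 2.1(ii) and 4.2 then give $k\ge(138k-47)/90>k$, a contradiction.

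Hence (i) holds, and both $\kappa(G)$ and $\lambda(G)$ are at most $|F|\le3500gk$. □

The factor $g$ between $\kappa$ and the index cannot be avoided. The graph $K_7$ triangulates the torus with two disjoint faces. Glue $t$ copies in a chain along such faces, removing the interiors of the glued faces. The result triangulates a surface with $g=2t$, and its index is at most 3 by Theorem 2.1. It contains $\lceil t/2\rceil$ disjoint copies of $K_7$, each of which must meet a contracted edge. So $\kappa\ge t/4=g/8$.

We have not tried to optimize the constant 3500. We do not know whether a converse to the contraction bound holds for all graphs on a fixed surface, or for $\eta_{\rm Las}$ on nonorientable triangulations.

## 6. Proof of Theorem 4.2.

Let $k\ge0$, $R:=6k+3$, and $L:=5R+1$. We assume $K\ge3L=90k+48$ and show that $\eta_{N'_+}(G)>k$. As in Proposition 3.2, we perturb a face of $\mathrm{CUT}(G)$ in the direction of an infeasible point. Since $G$ may now have short circuits, this point will agree with genuine cuts on all small edge sets.

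**6.1. Links and roots.** We first reroute the paths, as in [5, Lemma 5.3]. For $i<j$, stop $P_{ij}$ at its first node in $B_j$, and take its last node at distance $L$ from $B_i$. Replace the part before this node by a shortest path from $B_i$. Then, for $0\le t\le L$, exactly one node of $P_{ij}$ has distance $t$ from $B_i$, and these nodes form an initial segment. Nonincident pieces remain at distance at least $K-2L>R$.

Set $U_{ij}:=B_i\cup P_{ij}\cup B_j$ and $U:=\bigcup U_{ij}$. Every subset of $U$ with pairwise distances at most $R$ lies in some $U_{ij}$. A *link* is a pair of nodes of $U$, possibly equal, at distance at most $R$. Give label $i$ to the nodes of $B_i$, and label $j$ to the inner nodes of $P_{ij}$ for $i<j$. For a link $uv$, put $p_{uv}:=1$ if the labels agree and $p_{uv}:=-1$ otherwise. Define

$$f(x):=\sum_{e\text{ on some }P_{ij}}\tfrac12(1-p_ex_e)+2\sum_{e\text{ inside some }B_i}(1-x_e)-4.$$

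The inequality $f\ge0$ is valid for cuts that split a branch set, and by (3.1) for all other cuts. Also $f(p)=-4$.

For balanced $\beta$ and $1\le t\le L$, let $X^t_{ij}$ be the set of nodes of $P_{ij}$ at distance $1,\dots,t-1$ from $B_i$. The *root* $r^{\beta,t}\in\{\pm1\}^U$ gives each node with label $j$ the sign $\beta_j$, except that signs are reversed on $X^t_{ij}$ whenever $\beta_i=\beta_j$. Say that $r\in\{\pm1\}^U$ *breaks* the link $uv$ if $r_ur_v\ne p_{uv}$. The definitions give:

(6.1) The root $r^{\beta,t}$ breaks a link in $U_{ij}$ if and only if $\beta_i=\beta_j$ and exactly one end of the link is at distance less than $t$ from $B_i$.

In particular, $f$ vanishes on the cut vector of every extension of a root to $V$.

For $S\subseteq E$, let $\|S\|\le|S|$ be the sum of the diameters of the components of $(V,S)$. Say that $r$ *fits* $S$ if it breaks no link within a component.

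LEMMA 6.1. (i) *If $\|S\|\le R$, there are $t_1,t_2,t_3$ such that, for every balanced $\beta$, the three roots $r^{\beta,t_a}$ fit $S$ and no link is broken by two of them.*

(ii) *Given a closed sequence of links on which $p$ has product $-1$, there is a balanced $\beta$ such that every root $r^{\beta,t}$ breaks at least three of these links.*

*Proof.* (i) A component of diameter $\delta$ meets $U$ within a single $U_{ij}$, and the distance from $B_i$ varies on it by at most $\delta$. By (6.1) it excludes at most $\delta$ values of $t$. So each of the intervals $[1,R+1]$, $[2R+1,3R+1]$, $[4R+1,5R+1]$ contains a value that is not excluded. These values differ by at least $R$, so by (6.1) no link is broken for two of them.

(ii) The label changes an odd number of times along the sequence. The pairs $ij$ that occur as label changes an odd number of times thus form an Eulerian subgraph of $K_5$ with an odd number of edges. It contains an odd circuit, for which we choose $\beta$ by (3.1).

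Let $ij$, with $i<j$, be one of the three pairs so obtained. An odd number of the links have labels $i$ and $j$, and an even number have exactly one end in $X_{ij}^t$. All these links lie in $U_{ij}$. Hence an odd number of links in $U_{ij}$ have exactly one end in $B_i\cup X^t_{ij}$, and these are broken. Different pairs give different broken links, since a link in two sets $U_{ij}$ lies inside a branch set. □

**6.2. Local distributions.** For $|S|\le R$, take a root that fits $S$ and extend it to $V$ by independent uniform signs. Let $\pi_S$ be the distribution of the resulting cut vector on $S$. It does not depend on the root, since on each component any two fitting roots agree up to a global sign. Hence the $\pi_S$ are consistent under restriction.

A *state* is a vector $\sigma$ in the support of $\pi_S$, where $|\sigma|:=|S|\le R-3$. Define $Y^\sigma_{ee'}:=\mathbf E[x_ex_{e'}\mid\sigma]$, computed in $\pi_{S\cup\{e,e'\}}$ with $x_0:=1$, and write $Y^\sigma_0=\hat y^\sigma$. Let $Z_\sigma$ be the set of cut vectors that agree with $\sigma$ and come from extensions of roots fitting $S$. Put $Z_\sigma(\xi):=\{x\in Z_\sigma\mid\xi(x)>0\}$. For a set $Z$ of vectors, $\langle Z\rangle$ denotes the linear span of $\{\hat x\mid x\in Z\}$.

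Call a component of $(V,S)$, and its nodes, *anchored* if it meets $U$, and *free* otherwise. Choose a node of $U$ in each anchored component, and let $a(v)$ be the node chosen in the component of $v$. There are signs $c_v$, depending only on $\sigma$, with the following property. For any $r$ fitting $S$, the extensions $z$ of $r$ that induce $\sigma$ are given by

$$z_v=c_vr_{a(v)}\ \text{ for anchored }v,\qquad z_v=c_v\epsilon_Q\ \text{ for }v\text{ in a free component }Q,\tag{6.2}$$

with arbitrary signs $\epsilon_Q$.

An edge is *loose* if it leaves a free component; then $y^\sigma_e=0$. An edge $e=vw$ within a free component has $y^\sigma_e=c_vc_w$. If both ends are anchored, then $a(v)a(w)$ is a link and $y^\sigma_e=c_vc_wp_{a(v)a(w)}$. In the last two cases $Y^\sigma_e=y^\sigma_e\hat y^\sigma$.

The first assertion of the next lemma is the familiar argument for parity constraints [8, 17].

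LEMMA 6.2. *We have $Y^\sigma\succeq0$, and $Y^\sigma_e\in\langle Z_\sigma\rangle$ for every loose edge $e$.*

*Proof.* By (6.2), the entries of $Y^\sigma$ are $0$ or $\pm1$. Every principal submatrix of order 3 comes from a distribution and is positive semidefinite. Thus two rows meeting in a nonzero entry are equal up to sign. So $Y^\sigma$ is block diagonal, with positive semidefinite blocks of rank 1.

Let $e$ leave the free component $Q$. Add to $S$ all edges leaving $Q$. The resulting set $S^+$ has $\|S^+\|\le|S|+2$, so some root $r$ fits it. Let $x$ be the cut vector of a random extension (6.2) of $r$. If $e'$ leaves $Q$, then $\mathbf E[x_ex_{e'}]=Y^\sigma_{ee'}$, because $r$ fits $S\cup\{e,e'\}$. For every other index $e'$, both sides vanish, as one sees by reversing $\epsilon_Q$. Hence $Y^\sigma_e=\mathbf E[x_e\hat x]\in\langle Z_\sigma\rangle$. □

LEMMA 6.3. *If $\xi(y^\sigma)<0$ for a constraint $\xi$, then $Z_\sigma(\xi)\neq\emptyset$ and $-\hat y^\sigma\in\mathcal R_j+\langle Z_\sigma(\xi)\rangle$ for every $j$.*

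*Proof.* We must have $\xi=\xi_{C,s}$. If $C$ had a loose edge it would have two, each contributing $\frac12$, and $\xi(y^\sigma)$ would be nonnegative. So $C$ has no loose edge and $y^\sigma=s$ on $C$. As $s$ has product $-1$, the circuit does not lie in a free component. Thus all its nodes are anchored, and the links $a(v)a(w)$, for $vw\in C$, have $p$-product $-1$.

Lemma 6.1 gives roots $r^1,r^2,r^3$ that fit $S$ and break disjoint sets of links, each including three links of this sequence. All their extensions (6.2) have cut vectors in $Z_\sigma(\xi)$; let $x^1,x^2,x^3$ be the respective means. The entrywise product $r^1r^2r^3$ also fits $S$; let $x^*\in\mathrm{CUT}(G)$ be the corresponding mean. Then

$$x^*=x^1+x^2+x^3-2y^\sigma .$$

Indeed, all five vectors agree on loose edges and within free components. On any other edge, $x^*_e=x^1_ex^2_ex^3_e$, and at most one of the three factors differs from $y^\sigma_e$. Hence $-2\hat y^\sigma=\hat x^*-\hat x^1-\hat x^2-\hat x^3$. □

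**6.3. The induction.** We can now apply the operator $N'_+$.

PROPOSITION 6.4. *If $|\sigma|+6j\le R-3$, then $\hat y^\sigma\in\mathcal R_j+\langle Z_\sigma\rangle$.*

*Proof.* For $j=0$, Lemma 6.3 shows that $\hat y^\sigma+\theta\sum_{x\in Z_\sigma}\hat x\in\mathcal R_0$ for large $\theta$. Assume the statement for $j$, and let $|\sigma|+6(j+1)\le R-3$. It suffices to prove that

$$Y^\sigma\xi\in\mathcal R_j+\langle Z_\sigma(\xi)\rangle\quad\text{for every constraint }\xi.\tag{6.3}$$

Indeed, $Y:=Y^\sigma+\theta\sum_{x\in Z_\sigma}\hat x\hat x^T$ is positive semidefinite and has constant diagonal. By (6.3), $Y\xi=Y^\sigma\xi+\theta\sum_{x\in Z_\sigma}\xi(x)\hat x$ lies in $\mathcal R_j$ for all $\xi$ when $\theta$ is large. So $Y_0\in\mathcal R_{j+1}$, as required.

To prove (6.3), shrink each free component to a node, and shrink all anchored nodes to one further node. Let $T$ be a maximal forest, in the resulting graph, among the loose edges occurring in $\xi$.

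*Case* 1: $|T|\le4$. For a state $\sigma'$ extending $\sigma$ to $S\cup T$, no edge of $\xi$ is loose. Therefore

$$Y^\sigma\xi=\sum_{\sigma'}\Pr(\sigma'\mid\sigma)\,\xi(y^{\sigma'})\,\hat y^{\sigma'} .$$

The terms with $\xi(y^{\sigma'})<0$ lie in the cone in (6.3) by Lemma 6.3. If $\xi(y^{\sigma'})>0$, then the values of $y^{\sigma'}$ on at most two edges already force $\xi>0$ on the cube. These values are taken with probability one. Adding them to $\sigma'$ gives a state $\sigma''$ with

$$y^{\sigma''}=y^{\sigma'},\qquad Z_{\sigma''}\subseteq Z_\sigma(\xi),\qquad|\sigma''|\le|\sigma|+6 .$$

The induction hypothesis for $\sigma''$ places this term in the same cone.

*Case* 2: $|T|\ge5$. Then $\xi=\xi_{C,s}$, and we claim that $\langle Z_\sigma(\xi)\rangle=\langle Z_\sigma\rangle$. Fix a root fitting $S$ and choose the $\epsilon_Q$ in (6.2) at random. The values on five edges of $T$ are independent and uniform. The event $\xi(x)=0$ requires at most one of them to differ from $s$, so it has probability at most $6/32<1/4$.

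A linear function of $\hat x$ is a polynomial of degree at most 2 in the $\epsilon_Q$. Unless it vanishes identically, it is nonzero with probability at least $1/4$. So a linear function vanishing on $Z_\sigma(\xi)$ vanishes on $Z_\sigma$, which proves the claim.

Now $Y^\sigma\xi-\xi(y^\sigma)\hat y^\sigma$ is a combination of columns indexed by loose edges, and these lie in $\langle Z_\sigma\rangle$ by Lemma 6.2. Also $\xi(y^\sigma)\ge0$, because $C$ has at least two loose edges. The induction hypothesis for $\sigma$ gives (6.3). □

Finally, take $S=\emptyset$ and $j=k$. We obtain $\hat y^\emptyset=v+w$ with $v\in\mathcal R_k$ and $w\in\langle Z_\emptyset\rangle$. Since $f^Tw=0$ and $y^\emptyset=p$ on the edges inside $U$, we have $f^Tv=-4$. Thus $(N'_+)^k(\mathrm{MET}(G))\ne\mathrm{CUT}(G)$, which proves Theorem 4.2. □
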